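# ANCHORED NEWTON-KACZMARZ METHODS FOR NONLINEAR ILL-POSED PROBLEMS UNDER A SUM CONDITION ON THE INITIAL ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $F_i(x)=y_i$ in Hilbert spaces in which each derivative separately satisfies a range invariance condition with a known constant $\kappa$. The convergence theorem of Burger and Kaltenbacher for Newton-Kaczmarz methods needs, for every $i$, an initial guess whose error lies in $\mathcal N(F_i'(x^\dagger))^\perp$. We show that an anchored and damped Newton-Kaczmarz iteration, with suitable parameters, converges locally from a single guess whose error is merely a sum of elements $w_i$ of these spaces with $\kappa\sum_i\|w_i\|<1$. The $w_i$ need not be smooth, and the sum of the spaces need not be closed. Regularization parameters are chosen a posteriori, and summed source conditions of logarithmic type, or of Hölder type with exponent at most $1/2$, give order optimal rates. The constant $1$ is sharp: above it, no deterministic algorithm based on finitely many evaluations can guarantee any reduction of the initial error, even if the solution is unique.

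**Key words.** Newton-Kaczmarz methods, ill-posed problems, range invariance, discrepancy principle.

**AMS subject classifications.** 65J20, 65J15, 47J06.

## 1. Introduction

The purpose of this paper is to give a Newton-Kaczmarz method that provably combines the information in several nonlinear ill-posed equations, when the only nonlinearity condition is range invariance of each single derivative. This situation arises in parameter identification from several boundary measurements.

We consider the system
$$F_i(x)=y_i,\qquad i=0,\dots,p-1, \tag{1.1}$$
where $F_i$ acts between real Hilbert spaces $X$ and $Y_i$. We assume that a solution $x^\dagger$ exists and that the available data satisfy
$$\|y_i^\delta-y_i\|\le\delta . \tag{1.2}$$
Throughout, $K_i:=F_i'(x^\dagger)$ and $N_i:=\mathcal N(K_i)$.

Burger and Kaltenbacher [3] analyzed the cyclic iteration
$$x_{n+1}=x_{0,i}-G_{\alpha_n}(F_i'(x_n))\big(F_i(x_n)-y_i^\delta-F_i'(x_n)(x_n-x_{0,i})\big),\qquad i=n \bmod p, \tag{1.3}$$
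in which $G_\alpha(K)$ is a regularized inverse of $K$. Under the range invariance condition (2.2) below, their Theorem 3.1 gives local convergence and rates for a priori stopping rules, provided that
$$x^\dagger-x_{0,i}\in N_i^\perp\qquad\text{for every } i. \tag{1.4}$$
Thus the $i$-th guess must already be exact in all directions that the $i$-th linearized equation cannot see. They show that (1.3) needs (1.4) even for linear equations, and they name this restriction and the lack of a posteriori rules as open problems.

We replace (1.4) by the following *sum condition* on a single guess $x_0$, where $\kappa$ is the constant in (2.2):
$$x^\dagger-x_0=\sum_{i=0}^{p-1}w_i,\qquad w_i\in N_i^\perp,\qquad \kappa\sum_{i=0}^{p-1}\|w_i\|\le\omega<1 . \tag{1.5}$$
The gain can be read off from the inclusions
$$\bigcap_i N_i^\perp\ \subseteq\ \sum_i N_i^\perp\ \subseteq\ \overline{\sum_i N_i^\perp}=\Big(\bigcap_i N_i\Big)^\perp .$$
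For a common guess, (1.4) places the initial error in the first space, which shrinks when measurements are added. Condition (1.5) uses the second, which grows. The second space is dense in the third, which characterizes $x_0$-minimum-norm solutions of linear systems.

The iteration is as follows. Fix $\theta,\beta\in(0,1)$ and put $m_0=0$. At step $n$, with $i=n\bmod p$, compute a regularized solution $s_n$ of the Newton equation
$$F_i'(x_n)s=y_i^\delta-F_i(x_n)$$
by a linear method stopped with the discrepancy principle. Let $\hat s_n=s_n/\|s_n\|$, with $\hat s_n=0$ if $s_n=0$, and set
$$\begin{aligned}
\gamma_n&=\max\Big\{0,\ \tfrac12\|x_n-x_0\|^2+\tfrac{\beta\theta}{\kappa}\|s_n\|-m_n\Big\}, & t_n&=\tfrac{\kappa^2}{4}\gamma_n,\\
x_{n+1}&=x_n+t_n\Big(x_0-x_n+\tfrac{\theta}{\kappa}\hat s_n\Big), & m_{n+1}&=m_n+\tfrac{1-\theta}{2}\,t_n\gamma_n .
\end{aligned}\tag{1.6}$$
Each step uses one equation, and only $x_n$ and the scalar $m_n$ are updated. For $x_0$ close to $x^\dagger$ and parameters as in Section 3.1, we prove that (1.6) converges under (1.5) and is a regularization method with at most $\lceil1/\delta\rceil$ sweeps. We also prove rates, and we show that the error estimate fails for every deterministic algorithm if $\omega>1$.

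Several other approaches to (1.1) are known.

1. The Landweber-Kaczmarz and Levenberg-Marquardt-Kaczmarz iterations converge without (1.4) under the tangential cone condition [2, 7]. The same condition underlies recent results on stochastic variants [12, 17]. It is not assumed here.
2. One may regard (1.1) as a single equation with Lipschitz continuous derivative. The corresponding results for Newton type methods [1, 13] need $x^\dagger-x_0=\sum_iK_i^*\lambda_i$ with small $\lambda_i$. Unlike (1.5), this is a smoothness assumption. To go below it, [13] requires, among other things, range invariance with one operator $R$ common to all equations.
3. Kaltenbacher [14, 15] obtains range invariance by enlarging the parameter space and penalizing the additional variables. The convergence theorem for the frozen Newton method in [14] assumes a nullspace inclusion or a commutation relation between the derivative and the penalty. The rates in [15] concern minimization schemes, with a priori parameters, that explicitly use a nonlinear map $r$ with $F(x)-F(x_0)=Kr(x)$. We need neither such a relation nor such a map.

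Several ingredients of our method come from elsewhere. Anchoring at $x_0$ appears in [1, 18], residual-based choice of the inner parameter in [8], and skipping of steps in [7]. The update of $(x_n,m_n)$ averages quadratic lower bounds, as in convex optimization [4], and is related to Haugazeau's best approximation method [9]. The bound in (1.5) is modelled on the smallness condition of Engl, Kunisch and Neubauer [6]. The point here is that under range invariance only $K_i^*\lambda_i$ has to be small, while $\lambda_i$ may blow up, and that this can be exploited one equation at a time.

Section 2 presents the conditions and two examples. Section 3 contains the convergence analysis, and Section 4 the sharpness results.

## 2. Nonlinearity and Source Conditions

### 2.1. Nonlinearity Conditions

Let the $F_i$ be Fréchet differentiable on the closed ball $\mathcal B_\rho(x^\dagger)$. We impose the conditions of [3]: for all $x,\bar x\in\mathcal B_\rho(x^\dagger)$,
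$$\|F_i'(x)\|\le C_S, \tag{2.1}$$
$$F_i'(\bar x)=F_i'(x)R_i(\bar x,x),\qquad \|R_i(\bar x,x)-I\|\le\kappa\|\bar x-x\| . \tag{2.2}$$
The linear operators $R_i(\bar x,x)$ may differ from one equation to the next. The method does not use them, but it uses a number $\kappa>0$ for which (2.2) holds.

**Lemma 2.1.** *Under (2.2), for all $x,\bar x\in\mathcal B_\rho(x^\dagger)$ and $\lambda\in Y_i$,*
$$\big|\langle\lambda,F_i(\bar x)-F_i(x)-F_i'(x)(\bar x-x)\rangle\big|\le\tfrac\kappa2\,\|F_i'(x)^*\lambda\|\,\|\bar x-x\|^2 .$$

*Proof.* Let $h=\bar x-x$. The function $t\mapsto\langle\lambda,F_i(x+th)-tF_i'(x)h\rangle$ has the derivative $\langle F_i'(x)^*\lambda,(R_i(x+th,x)-I)h\rangle$. Its modulus is at most $\kappa t\|F_i'(x)^*\lambda\|\|h\|^2$. Integrate over $[0,1]$. ∎

For $\omega>0$ define
$$W_\omega:=\Big\{\sum_iw_i:\ w_i\in N_i^\perp,\ \kappa\sum_i\|w_i\|\le\omega\Big\},$$
so that (1.5) says $x^\dagger-x_0\in W_\omega$ with $\omega<1$. As the continuous linear image of a weakly compact convex set, $W_\omega$ is closed and convex.

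### 2.2. Examples

**Example 1 (Multiple sources).** The following problem is taken from [3]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain, and let $X=L^2(\Omega)$, $Y_i=L^2(\partial\Omega)$. Let $F_i(q)$ be the trace of the solution $U_i(q)$ of
$$-\Delta U+qU=h_i\ \text{ in }\Omega,\qquad \partial_\nu U=0\ \text{ on }\partial\Omega ,$$
where $h_i\in L^2(\Omega)$. Suppose that $q^\dagger\in L^\infty(\Omega)$, and that $q^\dagger$ and the states $U_i^\dagger=U_i(q^\dagger)$ have positive lower bounds.

Since $H^2(\Omega)\subset L^\infty(\Omega)$, the operator $A_q=-\Delta+q$ is an isomorphism from $\{U\in H^2(\Omega):\partial_\nu U=0\}$ onto $L^2(\Omega)$ for $q$ near $q^\dagger$, and its inverse is Lipschitz continuous in $q$. We have $F_i'(q)s=-\operatorname{tr}A_q^{-1}(sU_i(q))$. Hence (2.1) and (2.2) hold locally with
$$R_i(\bar q,q)s=U_i(q)^{-1}A_qA_{\bar q}^{-1}\big(sU_i(\bar q)\big),$$
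cf. [14]. Moreover, $s\in N_i$ if and only if $sU_i^\dagger\in A_{q^\dagger}H_0^2(\Omega)$. Therefore
$$N_i^\perp=U_i^\dagger\mathcal H,\qquad \mathcal H:=\{v\in L^2(\Omega):-\Delta v+q^\dagger v=0\text{ in }\Omega\}.$$
For a common guess $q_0$, condition (1.4) demands that all $p$ quotients $(q^\dagger-q_0)/U_i^\dagger$ lie in $\mathcal H$. Condition (1.5) asks only that $q^\dagger-q_0=\sum_iU_i^\dagger v_i$, with $v_i\in\mathcal H$ small in $L^2(\Omega)$. No boundary regularity of the $v_i$ is needed.

**Example 2 (Closed sums).** Suppose that $\sum_iN_i^\perp$ is closed, as happens when all but one of the $Y_i$ are finite dimensional. By the open mapping theorem, $W_\omega$ contains a neighborhood of zero in $(\bigcap_iN_i)^\perp$. If also $\bigcap_iN_i=\{0\}$, then (1.5) holds for *every* $x_0$ sufficiently close to $x^\dagger$, however large the individual nullspaces are.

### 2.3. Source Conditions

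For convergence rates we use the summed source condition
$$x^\dagger-x_0=\sum_iw_i,\qquad w_i=f(K_i^*K_i)v_i,\qquad \kappa\sum_i\|w_i\|\le\omega . \tag{2.3}$$
The $v_i$ need not be small. The function $f$ is continuous and strictly increasing on $[0,C_S^2]$, with $f(0)=0$ and
$$f(\xi)/\sqrt\xi\le c_f\,f(\alpha)/\sqrt\alpha\qquad\text{for }0<\alpha\le\xi\le C_S^2 . \tag{2.4}$$
This covers $f(\xi)=\xi^\nu$ with $0<\nu\le\frac12$ and, if $C_S<1$, $f(\xi)=(-\ln\xi)^{-\mu}$ with $\mu>0$. We write $\Theta(\alpha)=\sqrt\alpha f(\alpha)$.

In the spirit of approximate source conditions [10], we treat (1.5) and (2.3) together by means of
$$D(\eta):=\inf\Big\{\Big\|x^\dagger-x_0-\sum_iK_i^*\lambda_i\Big\|^2+\eta\sum_i\|\lambda_i\|\ :\ \lambda_i\in Y_i,\ \kappa\sum_i\|K_i^*\lambda_i\|\le\omega\Big\}. \tag{2.5}$$
Clearly $D$ is nondecreasing, and $D(c\eta)\le cD(\eta)$ for $c\ge1$.

**Lemma 2.2.** *As $\eta\to0$, we have $D(\eta)\to\operatorname{dist}(x^\dagger-x_0,W_\omega)^2$. Under (2.3) and (2.4),*
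$$D(\eta)+\eta=O\big(f(\Theta^{-1}(\eta))^2\big).$$

*Proof.* The sums admitted in (2.5) lie in $W_\omega$, so $D(\eta)$ is at least the squared distance.

Conversely, let $w_i\in N_i^\perp$ with $\kappa\sum_i\|w_i\|\le\omega$. Put $\chi_\alpha(\xi)=1/\xi$ for $\xi\ge\alpha$ and $\chi_\alpha(\xi)=0$ otherwise, and let $\lambda_i^\alpha=K_i\chi_\alpha(K_i^*K_i)w_i$. By the spectral theorem, $\|K_i^*\lambda_i^\alpha\|\le\|w_i\|$, and $K_i^*\lambda_i^\alpha\to w_i$ as $\alpha\to0$. Insert $\lambda_i^\alpha$ in (2.5), and let first $\eta\to0$ and then $\alpha\to0$. This proves the first assertion.

Under (2.3) and (2.4),
$$\|w_i-K_i^*\lambda_i^\alpha\|\le f(\alpha)\|v_i\|,\qquad \|\lambda_i^\alpha\|\le c_f\,\alpha^{-1/2}f(\alpha)\|v_i\| .$$
With $\varrho=\sum_i\|v_i\|$ and $\alpha=\Theta^{-1}(\eta)$ we obtain $D(\eta)\le(\varrho^2+c_f\varrho)f(\alpha)^2$. Finally, (2.4) with $\xi=C_S^2$ gives $\eta=\sqrt\alpha f(\alpha)\le c_fC_Sf(\alpha)^2/f(C_S^2)$. ∎

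## 3. Convergence Analysis

### 3.1. Preliminaries and Assumptions

The Newton equations are regularized by continuous filters $g_j:[0,C_S^2]\to[0,\infty)$, $j\ge0$, with $g_0=0$. Put $r_j(\xi)=1-\xi g_j(\xi)$. We assume that, for some $c_g\in(0,1]$,
$$0\le r_j\le1,\qquad \lim_{j\to\infty}r_j(\xi)=0\ \ (\xi>0),\qquad g_j\ge c_g\|g_j\|_\infty\,r_{j-1}^2\ \ (j\ge1). \tag{3.1}$$
Section 3.3 verifies this for the standard methods. We fix $\tau>c_g^{-1/2}$ and set
$$\beta:=1-\frac1{\tau\sqrt{c_g}} . \tag{3.2}$$

Let $(\eta_k)$ be a nonincreasing sequence of positive tolerances with $\eta_k\ge\tau\delta$. Sweep $k$ consists of the steps $n=kp+i$, $0\le i<p$. In step $n$ we put $K=F_i'(x_n)$ and $b=y_i^\delta-F_i(x_n)$, and define
$$s_n:=K^*g_j(KK^*)b,\quad\text{with the first } j\ge0\text{ for which }\|r_j(KK^*)b\|\le\eta_k . \tag{3.3}$$
Since $b-Ks_n=r_j(KK^*)b$, this is the discrepancy principle for the Newton equation.

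**Lemma 3.1.** *Assume (1.2), (2.1), (2.2), (3.1), and let $x_n\in\mathcal B_\rho(x^\dagger)$. Then $s_n$ is well defined, and*
$$\langle\hat s_n,x^\dagger-x_n\rangle\ge\beta\|s_n\|-\tfrac\kappa2\|x_n-x^\dagger\|^2 . \tag{3.4}$$

*Proof.* Lemma 2.1 with $\lambda\in\mathcal N(K^*)$ shows that $y_i-F_i(x_n)$ is orthogonal to $\mathcal N(K^*)$. As $j\to\infty$, the element $r_j(KK^*)b$ tends to the projection of $b$ onto $\mathcal N(K^*)$, whose norm is therefore at most $\delta<\eta_k$. So the index $j$ in (3.3) is finite.

If $s_n=0$, then (3.4) is trivial. Otherwise $j\ge1$. Let $\lambda=g_j(KK^*)b$ and $M=\|g_j\|_\infty$. By (3.1) and the minimality of $j$,
$$\langle\lambda,b\rangle\ge c_gM\|r_{j-1}(KK^*)b\|^2\ge c_gM\eta_k^2 .$$
The inequalities $g_j^2\le Mg_j$ and $\xi g_j(\xi)^2\le g_j(\xi)$ give
$$\|\lambda\|^2\le M\langle\lambda,b\rangle,\qquad\|s_n\|^2\le\langle\lambda,b\rangle .$$
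Hence $\sqrt{c_g}\,\eta_k\|\lambda\|\le\langle\lambda,b\rangle$. Since $\delta\le\eta_k/\tau$, it follows that
$$\langle\lambda,b\rangle-\delta\|\lambda\|\ge\beta\langle\lambda,b\rangle\ge\beta\|s_n\|^2 .$$
Now $s_n=K^*\lambda$, so Lemma 2.1 and (1.2) yield
$$\langle s_n,x^\dagger-x_n\rangle\ge\langle\lambda,y_i-F_i(x_n)\rangle-\tfrac\kappa2\|s_n\|\|x_n-x^\dagger\|^2\ge\beta\|s_n\|^2-\tfrac\kappa2\|s_n\|\|x_n-x^\dagger\|^2 .$$
Divide by $\|s_n\|$. ∎

The numbers $\omega,\theta\in(0,1)$ and the initial guess are required to satisfy
$$\omega(1+\kappa\rho)\le\beta\theta,\qquad\kappa\rho\le\tfrac12,\qquad\|x_0-x^\dagger\|\le\rho\sqrt{1-\theta}. \tag{3.5}$$
Every $\omega<1$ is possible: choose $\theta\in(\omega,1)$, take $\tau$ so large that $\beta\theta>\omega$, and decrease $\rho$. The radius $\rho$ does not enter the iteration.

For noisy data we use the stopping rule
$$\eta_k\equiv\tau\delta,\qquad k_*:=\min\Big\{k\ge0:\ \min\Big(\Gamma_k,\frac1{k+1}\Big)\le\delta\Big\},\qquad N(\delta):=(k_*+1)p, \tag{3.6}$$
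where $\Gamma_k:=\sum_{i=0}^{p-1}\gamma_{kp+i}$. At most $\lceil1/\delta\rceil$ sweeps are performed. Neither (3.3) nor (3.6) uses the function $f$.

### 3.2. Main Result

**Theorem 3.2.** *Let (1.2), (2.1), (2.2), (3.1) and (3.5) hold. Then the iteration (1.6), with (3.2) and (3.3), is well defined and remains in $\mathcal B_\rho(x^\dagger)$. For all integers $0\le l<k$ and $n\ge kp$,*
$$\|x_n-x^\dagger\|^2\le\frac{4\,D(\eta_l)}{(1-\theta)(1-\omega)}+\frac{72\,p}{(1-\theta)^2\kappa^2\,(k-l)} . \tag{3.7}$$

*If the sum condition (1.5) holds, then $x_n\to x^\dagger$ for $\delta=0$ and $\eta_k\to0$. With the rule (3.6), $x_{N(\delta)}\to x^\dagger$ as $\delta\to0$.*

*If the source condition (2.3), (2.4) holds, then*
$$\|x_{N(\delta)}-x^\dagger\|=O\big(f(\Theta^{-1}(\delta))\big),$$
*and for $\delta=0$ and $\eta_k=1/(k+1)$ we have $\|x_{kp}-x^\dagger\|=O\big(f(\Theta^{-1}(1/k))\big)$.*

*Proof.* We use the abbreviations
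$$\sigma=1-\theta,\quad u=x^\dagger-x_0,\quad V=\tfrac12\|u\|^2,\quad e_n=x_n-x^\dagger,\quad E_n=V-m_n,$$
$$d_n=x_0-x_n+\tfrac\theta\kappa\hat s_n,\qquad\varphi_n=\tfrac12\|x_n-x_0\|^2+\tfrac{\beta\theta}\kappa\|s_n\| .$$
Then $\gamma_n=\max\{0,\varphi_n-m_n\}$, and $(E_n)$ is nonincreasing with $E_0=V$. Since $x_n-x_0=u+e_n$,
$$\varphi_n-V=\langle u,e_n\rangle+\tfrac12\|e_n\|^2+\tfrac{\beta\theta}\kappa\|s_n\| . \tag{3.8}$$

*Step 1: $E_n$ controls the error.* We show by induction that
$$\Delta_n:=E_n-\tfrac\sigma2\|e_n\|^2\ge0 . \tag{3.9}$$
We have $\Delta_0=\theta V\ge0$. Suppose that $\Delta_n\ge0$. Then $\|e_n\|^2\le2V/\sigma\le\rho^2$, so Lemma 3.1 applies. Moreover,
$$\|d_n\|\le2\rho+\theta/\kappa\le2/\kappa . \tag{3.10}$$
If $\gamma_n=0$, then $\Delta_{n+1}=\Delta_n$. Otherwise $\varphi_n=m_n+\gamma_n$, and (3.4) and (3.8) give
$$\langle d_n,e_n\rangle\le-\langle u,e_n\rangle-\|e_n\|^2-\tfrac{\beta\theta}\kappa\|s_n\|+\tfrac\theta2\|e_n\|^2=V-\varphi_n-\tfrac\sigma2\|e_n\|^2=\Delta_n-\gamma_n .$$
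In particular $\gamma_n\le V+2\rho/\kappa\le9/(8\kappa^2)$, so $t_n<1$. By (3.10), $t_n\|d_n\|^2\le\gamma_n$. Hence
$$\begin{aligned}
\Delta_{n+1}&=\Delta_n-\tfrac\sigma2t_n\gamma_n-\sigma t_n\langle d_n,e_n\rangle-\tfrac\sigma2t_n^2\|d_n\|^2\\
&\ge(1-\sigma t_n)\Delta_n+\tfrac\sigma2t_n\big(\gamma_n-t_n\|d_n\|^2\big)\ge0 .
\end{aligned}$$
This proves (3.9), and all iterates exist and lie in $\mathcal B_\rho(x^\dagger)$. From (1.6), (3.10) and the Cauchy-Schwarz inequality we also obtain
$$\|x_{n+1}-x_n\|\le\tfrac\kappa2\gamma_n,\qquad E_{kp}-E_{(k+1)p}=\frac{\sigma\kappa^2}8\sum_{i}\gamma_{kp+i}^2\ge\frac{\sigma\kappa^2}{8p}\Gamma_k^2 . \tag{3.11}$$

*Step 2: An estimate over one sweep.* We claim that
$$E_{(k+1)p}\le\tfrac32\Gamma_k+\frac2{1-\omega}D(\eta_k). \tag{3.12}$$
Let $(\lambda_i)$ be admissible in (2.5), and put $w_i=K_i^*\lambda_i$ and $z=u-\sum_iw_i$. Choose weights $a_i\ge0$ with
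$$\sum_ia_i=1,\qquad\kappa\|w_i\|\le\omega a_i .$$

Fix $i$ and let $n=kp+i$. By (2.2), (3.3) and (1.2),
$$\|y_i-F_i(x_n)-K_iR_i(x_n,x^\dagger)s_n\|\le\eta_k+\delta\le2\eta_k .$$
We apply Lemma 2.1 with base point $x^\dagger$, then this bound, and then (3.5):
$$\begin{aligned}
-\langle w_i,e_n\rangle&\le\langle\lambda_i,y_i-F_i(x_n)\rangle+\tfrac\kappa2\|w_i\|\|e_n\|^2\\
&\le(1+\kappa\rho)\|w_i\|\|s_n\|+2\eta_k\|\lambda_i\|+\tfrac\kappa2\|w_i\|\|e_n\|^2\\
&\le a_i\tfrac{\beta\theta}\kappa\|s_n\|+2\eta_k\|\lambda_i\|+a_i\tfrac\omega2\|e_n\|^2 .
\end{aligned}$$
Together with (3.8), this gives
$$a_i(\varphi_n-V)\ge\langle a_iu-w_i,e_n\rangle+a_i\tfrac{1-\omega}2\|e_n\|^2-2\eta_k\|\lambda_i\| . \tag{3.13}$$

The inner products in (3.13) nearly cancel over the sweep. Indeed, let $\bar e=\sum_ia_ie_{kp+i}$. By (3.11), $\|\bar e-e_{kp+i}\|\le\kappa\Gamma_k/2$ for each $i$. Since $\kappa\sum_i\|w_i\|\le1$,
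$$\sum_i\langle a_iu-w_i,e_{kp+i}\rangle=\langle z,\bar e\rangle+\sum_i\langle w_i,\bar e-e_{kp+i}\rangle\ge-\|z\|\|\bar e\|-\tfrac12\Gamma_k .$$
By convexity, $\sum_ia_i\|e_{kp+i}\|^2\ge\|\bar e\|^2$. Summing (3.13) and minimizing over $\|\bar e\|$, we find
$$\sum_ia_i(\varphi_{kp+i}-V)\ge-\frac{\|z\|^2}{2(1-\omega)}-\tfrac12\Gamma_k-2\eta_k\sum_i\|\lambda_i\| .$$
On the other hand, $\varphi_n-V\le\gamma_n-E_n\le\Gamma_k-E_{(k+1)p}$ for each $n$ in the sweep. Therefore
$$E_{(k+1)p}\le\tfrac32\Gamma_k+\frac2{1-\omega}\Big(\|z\|^2+\eta_k\sum_i\|\lambda_i\|\Big).$$
Taking the infimum over $(\lambda_i)$ proves (3.12).

*Step 3: The recursion.* Fix $l<k$ and put
$$A_j=E_{jp}-\frac{2D(\eta_l)}{1-\omega},\qquad Q=\frac{18p}{\sigma\kappa^2}.$$
We show that $A_k\le2Q/(k-l)$. We may assume $A_k>0$, so that $A_l\ge\dots\ge A_k>0$. For $l\le j<k$ we have $D(\eta_j)\le D(\eta_l)$, and (3.12) and (3.11) give
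$$A_{j+1}^2\le\tfrac94\Gamma_j^2\le Q(A_j-A_{j+1}).$$
Thus $A_j\ge A_{j+1}(1+A_{j+1}/Q)$. Since $A_{j+1}\le V\le Q$,
$$\frac1{A_{j+1}}-\frac1{A_j}\ge\frac1{Q+A_{j+1}}\ge\frac1{2Q}.$$
Summation gives the bound on $A_k$. By (3.9), $\|e_n\|^2\le2E_{kp}/\sigma$ for $n\ge kp$, and (3.7) follows.

*Step 4: Convergence and rates.* For exact data, take $l=\lfloor k/2\rfloor$ in (3.7) and apply Lemma 2.2. If $\eta_k=1/(k+1)$, use in addition $D(\eta_l)\le2D(1/k)$.

For noisy data, either $\Gamma_{k_*}\le\delta$ or $1/(k_*+1)\le\delta$. In the first case use (3.9) and (3.12). In the second use (3.7) with $l=0$ and $k=k_*+1$. In both cases
$$\|x_n-x^\dagger\|^2\le C\,(D(\delta)+\delta)\qquad\text{for all }n\ge N(\delta), \tag{3.14}$$
where $C$ depends only on $p,\kappa,\theta,\omega,\tau$. Lemma 2.2 completes the proof. ∎

If (1.4) holds for just one index $i$, and $x_{0,i}$ is close enough to $x^\dagger$, then $x_0=x_{0,i}$ satisfies (1.5). Likewise, a single one of the $p$ source conditions $x^\dagger-x_{0,i}=f(K_i^*K_i)v_i$ of [3] implies (2.3) for such a guess. So Theorem 3.2 applies to all systems and sufficiently close guesses admitted there.

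By (3.14), the error bound persists if the iteration is continued beyond $N(\delta)$. The same estimate shows that the method tolerates violations of (1.5): the limiting error is at most a constant times $\operatorname{dist}(x^\dagger-x_0,W_\omega)$.

### 3.3. Standard Regularizing Operators

**Corollary 3.3.** *Condition (3.1) holds for each of the following methods:*

- *Tikhonov regularization, with $\alpha_j$ decreasing to zero and $\alpha_{j-1}\le C_\alpha\alpha_j$;*
- *iterated Tikhonov regularization, with $\alpha_j=\alpha_1q^{j-1}$ and $0<q\le1$;*
- *Landweber iteration, if $C_S\le1$.*

*For these methods, under (1.2), (2.1), (2.2), (3.5) and (2.3), the rule (3.6) gives*
$$\|x_{N(\delta)}-x^\dagger\|=O\big(\delta^{\frac{2\nu}{2\nu+1}}\big)\qquad\text{if }f(\xi)=\xi^\nu,\ 0<\nu\le\tfrac12,$$
$$\|x_{N(\delta)}-x^\dagger\|=O\big((-\ln\delta)^{-\mu}\big)\qquad\text{if }f(\xi)=(-\ln\xi)^{-\mu},\ \mu>0,\ C_S<1 .$$

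*Proof.* In each case the formula for $r_j$ shows that $0\le r_j\le1$ and $r_j(\xi)\to0$ for $\xi>0$. It thus suffices to bound $g_j/\|g_j\|_\infty$ from below by a fixed multiple of $r_{j-1}$.

For Tikhonov regularization, $g_j=1/(\xi+\alpha_j)$ and $g_j/\|g_j\|_\infty=r_j=\alpha_j/(\xi+\alpha_j)$. This is at least $r_{j-1}/C_\alpha$ for $j\ge2$, and at least $\alpha_1/(\alpha_1+C_S^2)$ for $j=1$.

For iterated Tikhonov regularization,
$$r_j=\prod_{l=1}^j\frac{\alpha_l}{\xi+\alpha_l},\qquad g_j=\sum_{l=1}^j\frac{r_l}{\alpha_l},\qquad\|g_j\|_\infty=S_j:=\sum_{l=1}^j\frac1{\alpha_l}.$$
For $j\ge2$ we have $g_j\ge S_{j-1}r_{j-1}$ and $S_j\le(1+1/q)S_{j-1}$. The case $j=1$ is as before.

For Landweber iteration, $r_j=(1-\xi)^j$, $g_j=\sum_{l<j}r_l\ge jr_{j-1}$, and $\|g_j\|_\infty=j$.

The rates follow from Theorem 3.2. In the Hölder case $\Theta^{-1}(\delta)=\delta^{2/(2\nu+1)}$, and in the logarithmic case $\Theta^{-1}(\delta)\le\delta$ for small $\delta$. ∎

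Both orders are optimal in the worst case already for one linear equation; see [5, Section 3.2] and [11].

## 4. Sharpness

### 4.1. The Sum Condition

Up to a factor that tends to one with the initial error, $W_1$ consists exactly of those initial errors for which $x^\dagger$ is a closest solution to $x_0$ for every nonlinearity admitted by (2.2).

**Proposition 4.1.** *Let $K_i\in\mathcal L(X,Y_i)$ and $\kappa,\rho>0$ be given, and let $u=x^\dagger-x_0$. Consider all systems with solution $x^\dagger$ and $F_i'(x^\dagger)=K_i$ that satisfy (2.2), and (2.1) for some $C_S$.*

*(a) If $u\in W_1$, then none of these systems has a solution in $\mathcal B_\rho(x^\dagger)$ that is strictly closer to $x_0$ than $x^\dagger$.*

*(b) If $2\|u\|\le\rho$ and $u\notin W_\omega$ for $\omega=1+\kappa^2\rho\|u\|$, then one of them has such a solution.*

*Proof.* (a) Let $x=x^\dagger+e$ be a solution in the ball. Lemma 2.1 gives $|\langle w,e\rangle|\le\frac\kappa2\|w\|\|e\|^2$ for $w\in\mathcal R(K_i^*)$, and by density for $w\in N_i^\perp$. Hence $\|x-x_0\|^2-\|u\|^2=2\langle u,e\rangle+\|e\|^2\ge0$.

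(b) Let $P_i$ be the orthogonal projection onto $N_i^\perp$. Separating $u$ from $W_\omega$, we find a unit vector $h$ with $\langle u,h\rangle>\frac\omega\kappa\max_i\|P_ih\|$. Choose $t$ with
$$\tfrac{2\omega}\kappa\max_i\|P_ih\|<t<2\langle u,h\rangle .$$
Put $v_i=P_ih/t$, so that $2\|v_i\|<\kappa/\omega$, and define
$$F_i(x^\dagger+e)=y_i+K_i\Phi_i(e),\qquad\Phi_i(e)=e+\langle e,h\rangle^2v_i .$$
Then $F_i'(x^\dagger)=K_i$. The point $x^\dagger-th$ lies in the ball and solves all equations. Its squared distance from $x_0$ is $\|u\|^2-2t\langle u,h\rangle+t^2<\|u\|^2$.

It remains to check (2.2). We have $\Phi_i'(e)=I+2\langle e,h\rangle\langle\cdot,h\rangle v_i$ and $\langle v_i,h\rangle=t\|v_i\|^2$. For $\|e\|\le\rho$,
$$c_i(e):=1+2\langle e,h\rangle\langle v_i,h\rangle\ge1-\frac{\omega-1}{\omega^2}\ge\frac1\omega .$$
So $\Phi_i'(e)$ is invertible, and $\Phi_i'(e)v_i=c_i(e)v_i$. The operator $R_i=\Phi_i'(e)^{-1}\Phi_i'(\bar e)$ gives the factorization in (2.2), and
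$$\|R_i-I\|=\frac{2|\langle\bar e-e,h\rangle|\,\|v_i\|}{c_i(e)}\le\kappa\|\bar e-e\| .\qquad∎$$

### 4.2. Systems with a Unique Solution

The threshold $\omega=1$ is not just a matter of nonuniqueness. By an *algorithm with $N$ evaluations* we mean any deterministic rule that successively chooses $N$ points, receives all $F_i$ and $F_i'$ at each of them, and then returns an element of $X$. The proof below uses the resisting oracle technique of [16].

**Theorem 4.2.** *Let $\kappa,\rho>0$ and $\omega>1$. For every sufficiently small $t>0$ there is a family of systems with $p=2$, on common infinite dimensional spaces and with $x_0=0$ and exact data $y_0=y_1=0$, that has the following properties.*

*(a) Each system satisfies (2.1) and (2.2), with a common $C_S$. The map $(F_0,F_1)$ is injective, and so is its derivative at every point.*

*(b) Each system has a solution with $\|x^\dagger-x_0\|=t$, $x^\dagger-x_0\in W_\omega$, and $D(\eta)\le\omega\eta/\kappa$.*

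*(c) For every $N$ and every algorithm with $N$ evaluations, the family contains a system on which the output has distance at least $t$ from $x^\dagger$.*

*Proof.* Let $H=\ell^2$, $Y_0=Y_1=Y=H\times\mathbb R$, and $X=H\times Y$. Fix $\mu\in(\kappa/\omega,\kappa)$ and put $\varepsilon=\frac t2\sqrt{\kappa^2-\mu^2}$. For a unit vector $h\in H$, write $a_+=\max\{0,\langle a,h\rangle\}$ and define
$$\Psi(a)=\Big(\varepsilon\big(a-\tfrac{a_+^2}th\big),\ \tfrac\mu2(t^2-a_+^2)\Big),\qquad F_i(a,b)=b+(-1)^i\Psi(a).$$
The family is indexed by $h$.

(a) The derivative
$$\Psi'(a)v=\Big(\varepsilon\big(v-\tfrac{2a_+}t\langle v,h\rangle h\big),\ -\mu a_+\langle v,h\rangle\Big)$$
is Lipschitz continuous with constant $(4\varepsilon^2/t^2+\mu^2)^{1/2}=\kappa$. This gives (2.1), and (2.2) holds with
$$R_i\big((\bar a,\bar b),(a,b)\big)(v,w)=\big(v,\ w+(-1)^i(\Psi'(\bar a)-\Psi'(a))v\big).$$
The pair $(F_0,F_1)$ determines $b$ and $\Psi(a)$. The second component of $\Psi(a)$ determines $a_+$, and then the first determines $a$. In the same way, $\Psi'(a)v=0$ forces $a_+\langle v,h\rangle=0$ and then $v=0$. Both injectivity claims follow.

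(b) The solution is $x^\dagger=(th,0)$. Let $\lambda_0=-\lambda_1=(0,-\frac1{2\mu})\in Y$. Then $K_i^*\lambda_i=(\frac t2h,\lambda_i)$, and these two vectors add up to $x^\dagger$. For small $t$,
$$\kappa\sum_i\|K_i^*\lambda_i\|=\kappa\sqrt{t^2+\mu^{-2}}\le\omega,\qquad\sum_i\|\lambda_i\|=\frac1\mu\le\frac\omega\kappa .$$

(c) Answer the queries of the algorithm using the affine map $a\mapsto(\varepsilon a,\mu t^2/2)$ in place of $\Psi$. Then choose $h$ orthogonal to the $H$-components of all query points and of the output. At the query points $a_+=0$, so the values and derivatives of $\Psi$ agree with the answers given. The algorithm therefore returns the same output for the system with this $h$, and the error has a component of size $t$ in the direction $(h,0)$. ∎

Thus for $\omega>1$ no such algorithm obeys an estimate like (3.7), whose right hand side tends to zero uniformly on this family.

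Nor can (1.5) be traded for a small joint source condition with exponent $0<\nu<\frac12$. Let $T=\sum_iK_i^*K_i$ in the example. Then $x^\dagger-x_0=T^{1/2}v$ with $\|v\|\le1/\mu$. By the interpolation inequality, $x^\dagger-x_0=T^\nu v_\nu$ with $\|v_\nu\|\le t^{1-2\nu}\mu^{-2\nu}$, which tends to zero with $t$.

### 4.3. Rates and Number of Steps

Under (1.4), the results of [3] include Hölder exponents $\nu>\frac12$ and allow $O(|\ln\delta|)$ steps. Two linear examples with $p=2$ and $x_0=0$ show that neither feature survives under the sum condition. In both, $\varepsilon>0$ is arbitrary.

*Saturation.* Let $X=\ell^2(\mathbb N;\mathbb R^2)$ and $Y_i=\ell^2$. Let $\phi_j\in(0,1)$ tend to zero, and put
$$(K_ix)_j=\big\langle x_j,(\sin\phi_j,(-1)^i\cos\phi_j)\big\rangle .$$
Then $K_i^*K_i$ is an orthogonal projection. Let $w_i$ equal $\frac\varepsilon2(\sin\phi_j,(-1)^i\cos\phi_j)$ in block $j$ and zero elsewhere, and let $x^\dagger=w_0+w_1$. We have $\sum_i\|w_i\|=\varepsilon$ and $w_i=(K_i^*K_i)^\nu w_i$ for every $\nu>0$. Moreover,
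$$\|x^\dagger\|=\varepsilon\sin\phi_j,\qquad\|K_ix^\dagger\|=\varepsilon\sin^2\phi_j=:\delta_j .$$
At noise level $\delta_j$, zero data are compatible with both $x^\dagger$ and $-x^\dagger$. Hence every method has worst case error at least $\sqrt{\varepsilon\delta_j}$ under the summed source condition, however large $\nu$ is.

*Number of steps.* We adapt the chain construction familiar from complexity theory [16]. Let $X=\mathbb R^{2n}$ with unit vectors $\mathbf e_j$, and put $\mathbf a_1=\mathbf e_1$ and $\mathbf a_j=\mathbf e_j-\mathbf e_{j-1}$ for $j\ge2$. Let the rows of $K_0$ and $K_1$ be the $\mathbf a_j$ with odd and even $j$, respectively. With $c=\varepsilon/(6n^{3/2})$, take exact data for
$$x^\dagger=c(1,\dots,1)=\sum_jc(2n-j+1)\mathbf a_j=K_0^*\lambda_0+K_1^*\lambda_1 .$$
The rows of each $K_i$ are orthogonal, so $\sum_i\|\lambda_i\|\le\sum_i\|K_i^*\lambda_i\|\le2c(2n)^{3/2}\le\varepsilon$.

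Each $K_iK_i^*$ is diagonal, and only the row $\mathbf a_1$ has nonzero data. So if $x$ is supported in the first $m$ coordinates, any step $K_i^*g(K_iK_i^*)(y_i-K_ix)$ is supported in the first $m+1$. Any iteration that forms linear combinations of such steps therefore has error at least $c\sqrt n=\varepsilon/(6n)$ after $n$ steps.

## 5. Conclusions and Open Problems

Under range invariance of the individual derivatives, the restriction (1.4) can be replaced by the sum condition (1.5), if the Newton-Kaczmarz step is anchored and damped as in (1.6). The resulting local method chooses its regularization parameters a posteriori. It is order optimal for summed logarithmic source conditions and for summed Hölder conditions up to $\nu=\frac12$. Its error estimate holds for every $\omega<1$ and fails for every $\omega>1$.

Some questions remain. The iteration error in (3.7) decays like $k^{-1/2}$, whereas the lower bound in Section 4.3 is of order $k^{-1}$, so acceleration may be possible. The method needs a bound $\kappa$, and it would be useful to estimate one during the iteration. We have not treated the borderline case $\omega=1$, regularization by discretization, or the unanchored Levenberg-Marquardt-Kaczmarz iteration discussed in [3]. The numerical performance of (1.6) also remains to be tested.
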